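# On the Queue-Length Tails of CSMA Algorithms and the Networks That Tolerate Fast Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulations of queue-based CSMA by Ghaderi and Srikant favor link weights $f(q)$ that are as close to $\log q$ as stability allows. In this paper, we study what fast weights cost, and we characterize the networks on which they are safe. We consider finite single-hop networks with independent Bernoulli arrivals, where the weight of a link is a nondecreasing unbounded function of its own queue length. If the conflict graph has no induced path on four links, then every such function is throughput optimal and gives exponential queue-length tails. On every other conflict graph, there is an open set of feasible arrival rates at which $\log(1+q)$ is unstable and no weight $f(q)=o(q)$ gives exponential tails. At these rates, if $qf'(q)\to0$, the stationary probability that some queue holds at least $n$ packets is $\exp(-ne^{-\Theta(f(n))})$. Within this class, a weight of larger order therefore has a heavier tail.

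## I. INTRODUCTION

The Maximum Weight Scheduling (MWS) algorithm stabilizes a wireless network at every feasible arrival rate [1], and its stationary queue lengths have exponential tails [11]. CSMA algorithms imitate MWS in a distributed way, by running Glauber dynamics over the feasible schedules [2]–[4]. Their main design parameter is the function $f$ that turns a queue length into a link weight.

Rajagopalan, Shah, and Shin [3] used weights of the form $\log\log q$. Ghaderi and Srikant [5] extended the stability proof to $\log q/g(q)$, with $g$ diverging arbitrarily slowly. They observed much smaller queues with these weights, and almost no difference between them and $\log(1+q)$. They asked whether still faster weights can stabilize every network, and conjectured that $\log$ is the limit.

Ghaderi, Borst, and Whiting [6] later found a six-link network that is unstable when the release probability decays faster than $q^{-\gamma}$ for some $\gamma>1$. They also argued that smaller exponents fail on larger graphs. On the other hand, complete multipartite graphs tolerate even exhaustive service [7], [6]. Known results on performance include lower bounds on the mean delay [8], and analyses of a single link [9] and of complete graphs [10].

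These works leave two questions open. Which networks tolerate fast weights? When CSMA is stable, how does the probability of a large queue depend on $f$? We prove the following, for single-hop networks with Bernoulli arrivals.

- A conflict graph is stabilized by every weight function if and only if it is stabilized by $\log(1+q)$, if and only if it has no induced path on four links. The same graphs are the only ones on which a sublinear weight gives exponential tails at all feasible rates.
- For weights with $qf'(q)\to0$, and under either of two explicit conditions on the rates, the tail is $\exp(-ne^{-\Theta(f(n))})$. We identify the constant in the exponent for two families of graphs.
- On suitable tori with equal rates, the tail stops being exponential at an explicit load, which is $40\%$ of capacity in two dimensions. On the network simulated in [5], near capacity, $\log\log q$ has a lighter tail than $\log q/\log\log q$.

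The mechanism is simple. A link with $n$ packets releases the channel at a rate of about $e^{-f(n)}$. An inefficient schedule can therefore persist for order $n$ slots with probability $\exp(-O(ne^{-f(n)}))$. For $f(q)=\log(1+q)$ this probability is bounded away from zero. What has to be decided is when such episodes can build up a backlog, and whether anything cheaper can do so.

Section II describes the model and Section III states the results. The proofs are in Section IV and the appendices. Section V contains examples, and Section VI concludes.

## II. MODEL OF WIRELESS NETWORK

Let $G=(V,E)$ be a conflict graph on $N$ links. We write $\mathcal N[i]$ for link $i$ together with its neighbors, and $G[A]$ for the subgraph induced by $A$. A *schedule* is an independent set of $G$, which we identify with its indicator vector. The set of schedules is $\mathcal M$. The graph is a *cograph* if no four links induce a path.

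Time is slotted. The arrivals $a_i(t)$ are independent Bernoulli variables with means $\lambda_i$. If $x(t)$ is the schedule in slot $t$, then

$$q_i(t)=(q_i(t-1)-x_i(t))^++a_i(t).$$

Link $i$ has a *departure* in slot $t$ if $x_i(t)=1$ and $q_i(t-1)>0$. We write $\|q\|=\max_i|q_i|$ and $q(A)=\sum_{i\in A}q_i$. We consider strictly positive rates in the capacity region,

$$\Lambda=\{\lambda:\ 0<\lambda<\mu\text{ for some }\mu\in\mathrm{Co}(\mathcal M)\},$$

where inequalities between vectors are componentwise.

## III. MAIN RESULTS

### A. The Algorithm

A *weight function* is a continuous, nondecreasing, unbounded function $f:[0,\infty)\to[0,\infty)$.

In each slot, a decision schedule $m(t)\in\mathcal M$ is drawn independently from a fixed distribution. We assume that every singleton has probability at least $\alpha>0$. Each link $i\in m(t)$ with no neighbor in $x(t-1)$ independently sets

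$$x_i(t)=1\quad\text{with probability}\quad\frac{e^{f(q_i(t-1))}}{1+e^{f(q_i(t-1))}},$$

and sets $x_i(t)=0$ otherwise. All other links keep their states.

This covers single-site Glauber dynamics and the parallel version in [5, Sec. III-B], which is based on [12]. The analysis in [5] also places a floor under the weights that depends on the largest queue, and suggests dropping it in practice. We omit the floor, and return to it in Remark 1.

The chain $Z(t)=(x(t),q(t))$ is irreducible and aperiodic. We call it *stable* if it is positive recurrent. The function $f$ is *throughput optimal on $G$* if the chain is stable for every $\lambda\in\Lambda$. For a stable chain with stationary law $\pi$, define

$$\mathcal E(n)=-\log\pi(\|q\|\ge n).$$

The chain has *exponential tails* if it is stable and $\liminf_n\mathcal E(n)/n>0$.

### B. Exponential Tails

The first result places no limit on the growth of $f$.

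**Theorem 1.** *Let $f$ be any weight function and let $\lambda\in\Lambda$. The chain has exponential tails if either*

(i) *$G$ is a cograph, or*

(ii) *$\lambda(\mathcal N[i])<1$ for every link $i$.*

Condition (ii) is the familiar stability condition for maximal scheduling [13]; see [7] for exhaustive service.

### C. The Tail as a Function of the Weight

We call $f$ *sublogarithmic* if it is continuously differentiable for large $q$ and $qf'(q)\to0$. Examples are $\log\log(e+q)$ and the functions $\log(1+q)/g(q)$ of [5], with $g$ smooth and increasing to infinity. Such functions satisfy $f(q)=o(\log q)$, and $e^{f}$ is slowly varying.

A *walk* is a sequence of schedules in which one link is added or removed at each step. The *barrier* $D=D(G)$ is the least number with the following property. For every $w\in[0,1]^N$ and every schedule $x$ that does not maximize $w\cdot x$, some walk leads from $x$ to a strictly heavier schedule without its weight falling below $w\cdot x-D$.

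This is the depth used in simulated annealing [15], maximized over the weights. Walking through the empty schedule shows that $D$ is at most the size of the largest schedule.

**Theorem 2.** *For every $G$, every $\lambda\in\Lambda$, and every sublogarithmic weight function $f$, the chain is stable and*

$$\mathcal E(n)\ge n\,e^{-(D+o(1))f(n)}.$$

Stability without a floor was anticipated in [3]–[6]. Our interest here is in the tail bound.

For the opposite inequality, call $\lambda\in\Lambda$ *wasteful* if it satisfies at least one of the following conditions. Neither depends on $f$.

**(W1)** $\lambda>\nu$ for some convex combination $\nu$ of maximal schedules.

**(W2)** There are a connected set of links $A$, a schedule $I\subseteq A$, and a vector $u\ge0$ supported on $A$ with $u\cdot x\le1$ for all $x\in\mathcal M$, such that

$$\sigma:=1-\max_{x\in\mathcal M,\ x\supseteq I}u\cdot x>0,\qquad 1-u\cdot\lambda\le\frac\sigma4\left(\frac{\min_{i\in A}\lambda_i}{10N}\right)^N.$$

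Condition (W1) is an obstruction of the kind that appears in local pooling [14]. Condition (W2) says that a capacity constraint is almost tight, and that some of this capacity is lost whenever $I$ is active.

**Theorem 3.** *Let $\lambda$ be wasteful and let $f$ be any weight function. If the chain is stable, there is a constant $C$ such that, for all $n\ge1$,*

$$\mathcal E(n)\le C\sum_{1\le j\le Cn}\left(e^{-f(j)}+\frac{1+f(j)}{j}\right).\tag{1}$$

*In particular, $\mathcal E(n)=o(n)$ whenever $f(q)=o(q)$.*

For sublogarithmic $f$, slow variation shows that the first terms in (1) sum to $O(ne^{-f(n)})$. The second terms sum to $O(\log^2n)$. Combining this with Theorem 2 gives the following.

**Corollary 1.** *If $\lambda$ is wasteful and $f$ is sublogarithmic, then*

$$n\,e^{-(D+o(1))f(n)}\le\mathcal E(n)\le Cn\,e^{-f(n)}.$$

*If $f_1,f_2$ are sublogarithmic and $\liminf f_2/f_1>D$, their exponents at a wasteful $\lambda$ satisfy $\mathcal E_2(n)/\mathcal E_1(n)\to0$.*

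### D. The Weight $\log(1+q)$

**Theorem 4.** *Suppose that links $1,2,3,4$ induce a path, in this order. Let $f(q)=\log(1+q)+O(1)$ be a weight function, and let $\lambda_0>0$. There is $\epsilon_0>0$ such that the following holds. If $\lambda\in\Lambda$ satisfies*

$$\min_{i\le4}\lambda_i\ge\lambda_0,\qquad 1-\lambda_2-\lambda_3+\sum_{i>4}\lambda_i\le\epsilon_0,$$

*then the chain is unstable. Moreover, starting from empty queues,*

$$\liminf_{t\to\infty}\frac1{t^2}\sum_{s\le t}\mathbb E\|q(s)\|>0.\tag{2}$$

**Corollary 2.** *For every conflict graph $G$, the following are equivalent.*

(a) *$G$ is a cograph.*

(b) *Every weight function is throughput optimal on $G$.*

(c) *The function $\log(1+q)$ is throughput optimal on $G$.*

(d) *Every weight function gives exponential tails for every $\lambda\in\Lambda$.*

(e) *Some weight function with $f(q)=o(q)$ gives exponential tails for every $\lambda\in\Lambda$.*

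*If they fail, there is a nonempty open set of wasteful rates at which $\log(1+q)$ is unstable.*

*Proof:* By Theorem 1, (a) implies (d), and (d) implies (b), (c), and (e).

Suppose that links $1,2,3,4$ induce a path. Give them rate $1/2-\epsilon$, and give every other link rate $\epsilon/(2N)$. This vector lies in $\Lambda$: use $\{1,3\}$ and $\{2,4\}$ with probability $(1-\epsilon)/2$ each, and each other link alone with probability $\epsilon/N$.

For small $\epsilon$, a neighborhood of this vector satisfies the hypothesis of Theorem 4 with $\lambda_0=1/4$. It also satisfies (W2), with $A=\{1,2,3,4\}$, $I=\{1,4\}$, and $u$ the indicator of $\{2,3\}$. Theorems 3 and 4 then rule out (b)–(e). ■

## IV. PROOFS OF THE MAIN RESULTS

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A. Preliminaries

Two facts follow directly from the update rule. They remain true when we condition on the entire arrival sequence.

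**(F1)** An active link is released in the next slot with probability at most $e^{-f(q_i)}$. A set $I$ of active links stays active with probability at least $\exp(-\sum_{i\in I}e^{-f(q_i)})$.

**(F2)** A given inactive link with no active neighbor is activated, with no other change, with probability at least $\alpha/2$. A given active link is released, with no other change, with probability at least $\frac\alpha2e^{-f(q_i)}$.

We use the standard drift criterion [17, Ch. 14]. Write $\mathbb E_z$ for expectation from state $z$.

**Lemma 1.** *Let $\mathcal V\ge0$ and $h\ge0$, and fix $T\ge1$. If $\mathbb E_z\mathcal V(Z(T))\le\mathcal V(z)-h(z)$ and $h(z)\ge1$ outside a finite set, then the chain is stable and $\mathbb E_\pi h<\infty$.*

In particular, suppose that $U(q)\ge\|q\|$ has bounded increments and has $T$-step drift at most $-c$ outside a finite set. Applying Lemma 1 to $e^{\theta U}$, with $\theta$ small, gives exponential tails.

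The next property of cographs is classical [16].

**Lemma 2.** *In a nonempty cograph, every maximal clique meets every maximal independent set.*

*Proof:* Suppose that a maximal clique $J$ and a maximal independent set $I$ are disjoint. Choose $i\in I$ with the most neighbors in $J$. Some $j'\in J$ is not adjacent to $i$, and $j'$ has a neighbor $i'\in I$. By the choice of $i$, some $j\in J$ is adjacent to $i$ but not to $i'$. Then $i,j,j',i'$ induce a path. ■

### B. A Key Lemma and the Proof of Theorem 1

With fast weights, the schedule need not be close to its equilibrium distribution. The next lemma shows that it is still almost always maximal among the large queues. It holds for every graph and every weight function.

**Lemma 3.** *Given $\eta>0$ and $K\ge1$, there are thresholds $0=S_0<S_1<\dots<S_N$ with $S_{j+1}\ge NS_j+K$, and an integer $T$, with the following property. Call slot $t$ efficient if, for some $j<N$,*

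- *no queue $q_i(t-1)$ lies in $(S_j,S_{j+1}]$, and*
- *the set $A=\{i:q_i(t-1)>S_{j+1}\}$ is nonempty, and $x(t)\cap A$ is a maximal independent set of $G[A]$.*

*If $\|q(0)\|>S_N+T$, the expected number of inefficient slots among $1,\dots,T$ is at most $\eta T$.*

See Appendix A for the proof.

*Proof of Theorem 1(i):* There is $\epsilon>0$ such that $\lambda(J)\le1-\epsilon$ for every clique $J$. With sums running over all cliques, set

$$U(q)=L\log\sum_Je^{q(J)/L},\qquad p_J=\frac{e^{q(J)/L}}{\sum_{J'}e^{q(J')/L}}.$$

If $\|\Delta\|\le1$, Hoeffding's lemma gives

$$U(q+\Delta)-U(q)\le\sum_Jp_J\Delta(J)+\frac{N^2}{2L}.$$

Consider an efficient slot, and a clique $J$ with no departure in that slot. Then $J\cap A$ contains no active link. By Lemma 2, it is not a maximal clique of $G[A]$. Adding a link of $A$ to $J\cap A$ gives a clique $J'$ with

$$q(J')\ge q(J)-NS_j+S_{j+1}\ge q(J)+K.$$

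Hence $p_J\le e^{-K/L}$. By Lemma 3, the $T$-step drift of $U$ outside a finite set is at most

$$T\left(-\epsilon+\eta+2^Ne^{-K/L}+\frac{N^2}{2L}\right).$$

This is negative if we take $\eta=\epsilon/4$, then $L$ large, and then $K$ large. Lemma 1 completes the proof. ■

*Proof of Theorem 1(ii):* Choose $\epsilon>0$ with $\lambda(\mathcal N[i])\le1-\epsilon$ for all $i$, and apply Lemma 3 with $\eta=\epsilon/2$ and $K=1$. Let $Q(q)=\sum_iq_i\,q(\mathcal N[i])$ and $\Delta=q(T)-q(0)$. Then

$$Q(q(T))-Q(q(0))\le2\sum_iq_i(0)\Delta(\mathcal N[i])+N^2T^2.$$

If $q_i(0)>S_N+T$, then $\mathcal N[i]$ has a departure in every efficient slot, so $\mathbb E\Delta(\mathcal N[i])\le-\epsilon T/2$. The other terms are bounded. Thus the drift of $Q$ is at most $-\epsilon T\|q(0)\|+C$.

Since $\|q\|\le\sqrt Q\le N\|q\|$, the function $\sqrt Q$ has bounded increments. By concavity, its drift is at most $-c$ outside a finite set. ■

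### C. Proof of Theorem 2

The weights of small queues change quickly, so we cannot freeze them. Instead, we bound the loss in schedule weight when an adversary perturbs the weights in every slot.

Let $P_v$ be the transition matrix of the schedule under fixed weights $v$, and let $v^*=\max_{x\in\mathcal M}v\cdot x$.

**Lemma 4.** *There is $C_0\ge1$, depending only on $N$ and $\alpha$, with the following property. For every $v\ge0$ and $\Delta\ge1$, there is a function $\psi_v$ on $\mathcal M$ such that*

$$0\le\psi_v\le(1+\|v\|)\,e^{D\|v\|+C_0\Delta}$$

*and, for every $x$ and every $v'$ with $\|v'-v\|\le\Delta$,*

$$\sum_yP_{v'}(x,y)\big[\psi_v(y)+v^*-v\cdot y\big]\le\psi_v(x)+C_0\Delta.$$

See Appendix B for the proof.

Choose $\epsilon>0$ such that $\lambda\le(1-\epsilon)\mu$ for some $\mu\in\mathrm{Co}(\mathcal M)$. Fix a small $\delta>0$, and put

$$b=D+3C_0\delta,\qquad W=f(\|q\|),\qquad w_i=\max\{f(q_i),\delta W\}.$$

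This is the floor of [3], [5], used only in the analysis. Primes on state variables denote values one slot later. All the estimates below are for large $\|q\|$.

*1) The vector $w$ moves slowly.* Since $f(y)=o(\log y)$, we have $f(e^{bW}+1)\le\delta W/2$. In particular, $\|q\|>e^{bW}$. If $q_i>e^{bW}$, then $|f(q_i')-f(q_i)|\le e^{-bW}$, because $yf'(y)\to0$. The same bound holds for $|W'-W|$. Every other link is at the floor both before and after the slot. Therefore

$$\|w'-w\|\le e^{-bW}.\tag{3}$$

*2) A linear drift inequality.* For $v\in\mathbb Z_+^N$, take $\psi_v$ from Lemma 4 with $\Delta=\delta\|v\|+2$. Define $\psi(x,w)$ by multilinear interpolation of the values $\psi_v(x)$, and let $\Psi=\psi(x,w)$.

Within distance one of $w$, the function $\psi$ is at most $e^{(b-C_0\delta)W}$, and its Lipschitz constant is at most $Ne^{(b-C_0\delta)W}$. By (3),

$$0\le\Psi,\Psi'\le e^{(b-C_0\delta)W},\qquad|\Psi'-\psi(x',w)|\le1.\tag{4}$$

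The true weights $(f(q_i))_i$ are within $\delta\|v\|+2$ of every corner $v$ of the unit cube containing $w$. Averaging Lemma 4 over these corners gives

$$\mathbb E[\Psi'-\Psi]\le\mathbb E[w\cdot x']-w^*+C_0\delta W+C.$$

Let $U=\sum_i\int_0^{q_i}f(y)\,dy$. The increments $f(y+1)-f(y)$ are bounded, so $|U'-U|\le CW$ and

$$\mathbb E[U'-U]\le w\cdot\lambda-\mathbb E[w\cdot x']+N\delta W+C.\tag{5}$$

We have $w\cdot\lambda\le(1-\epsilon)w^*$ and $w^*\ge W$. For small $\delta$, it follows that

$$\mathbb E[U'-U+\Psi'-\Psi]\le-\epsilon W/4.\tag{6}$$

*3) An exponential drift inequality.* Define

$$\varphi(s)=e^{-bf(s)},\qquad\Phi(s)=\int_0^s\varphi(y)\,dy,\qquad\mathcal V=e^{\Phi(U)}\big(1+\varphi(U)\Psi\big).$$

Since $U\ge\|q\|>e^{bW}$, we have $\varphi(U)\le e^{-bW}$. Moreover, $\varphi$ varies by a factor $1+O(We^{-bW})$ between $U$ and $U'$. By (4), $W\Psi'e^{-bW}\to0$. Expanding the exponential therefore gives, uniformly over the transitions,

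$$e^{-\Phi(U)}\mathcal V'=1+\varphi(U)\big(U'-U+\Psi'+o(1)\big).$$

By (6), $\mathbb E\mathcal V'\le\mathcal V-\varphi(U)e^{\Phi(U)}$ outside a finite set.

Now $\Phi(s)\ge s\varphi(s)=s^{1-o(1)}$. The function $\varphi e^\Phi$ tends to infinity, and it is eventually increasing because its logarithmic derivative is $\varphi-bf'$. Lemma 1 gives stability and $\mathbb E_\pi[\varphi(U)e^{\Phi(U)}]<\infty$. By Markov's inequality,

$$\pi(\|q\|\ge n)\le C\exp\big(bf(n)-ne^{-bf(n)}\big).$$

Since $b\downarrow D$ as $\delta\downarrow0$, the theorem follows. ■

### D. Proof of Theorem 3

We construct an explicit route to overflow. The arrivals behave typically along this route, and only the schedule is atypical.

**Lemma 5.** *Let $I\in\mathcal M$ and $\ell\ge N$, and suppose that $q_i(0)\ge3\ell$ for all $i\in I$. Conditionally on any arrival sequence, with probability at least*

$$\exp\Big(-C\big[1+f(\|q(0)\|+N)+\ell e^{-f(\ell)}\big]\Big),$$

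*we have $I\subseteq x(t)$ for $N<t\le N+\ell$.*

*Proof:* Release the active links outside $I$, and then activate the missing links of $I$, one per slot. This takes at most $N$ steps, each covered by (F2). The queues of $I$ remain at least $\ell$ until slot $N+\ell$, and (F1) covers the remaining slots. ■

We call this event *holding $I$ for $\ell$ slots*.

We now define a function $Y(q)\le N\|q\|$ and, for each large $R$, a *round*. Its length depends only on $R$ and is at most $R/2$. From any state with $Y\ge R$, the round will end with $Y\ge(1+c)R$ with probability at least

$$\exp\Big(-C\big[1+f(\|q\|+R)+Re^{-f(cR)}\big]\Big).\tag{7}$$

*1) Case (W1).* The inequality $\lambda>\nu$ is strict, so we may assume that $\nu=\frac1m\sum_{k=1}^mM_k$, with each $M_k$ maximal. Take $Y=\min_iq_i$ and $\ell=\lfloor R/(8m)\rfloor$.

Hold $M_1,\dots,M_m$ in turn, for $\ell$ slots each. All queues remain above $3\ell$, so Lemma 5 applies at each stage. While $M_k$ is held, the schedule equals $M_k$, by maximality. Link $i$ thus has at most $m\ell\nu_i+mN$ departures.

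With probability at least $1/2$, every link $i$ receives at least $m\ell\lambda_i-R^{2/3}$ packets. Conditioning on such arrivals, we find that every queue grows by $cR$, with probability at least (7).

*2) Case (W2).* Take $Y=u\cdot q$. Since $u_i\le1$, some link $v_1\in A$ has at least $R/N$ packets. List $A$ as $v_1,\dots,v_r$, so that every link after the first has an earlier neighbor. Put

$$\zeta=\frac{\min_{i\in A}\lambda_i}{10N},\qquad\ell_k=\lfloor\zeta^kR\rfloor.$$

In stage $k\le r$, hold $\{v_k\}$ for $\ell_k$ slots. In stage $r+1$, hold $I$ for $\ell_{r+1}$ slots. For $0\le k\le r$, the stages after the $k$th take at most $2\zeta^{k+1}R$ slots in total.

With probability at least $1/2$, the arrivals satisfy both of the following.

- Every link of $A$ receives at least $5\zeta^{k+1}R$ packets during the $k$th holding period, for each $k$.
- The $u$-weighted number of arrivals in the round is at least its mean minus $R^{2/3}$.

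Condition on such arrivals. A neighbor of $v_k$ in $A$ is blocked while $v_k$ is held. It therefore has at least $3\zeta^{k+1}R$ packets at all times after stage $k$. Link $v_1$ has at least $3\zeta R$ packets throughout. So Lemma 5 applies at every stage, and all the stages succeed with probability at least (7).

The $u$-weighted departures are at most $1$ per slot, and at most $1-\sigma$ per slot while $I$ is held. By (W2), the increase in $Y$ is at least

$$\sigma\ell_{r+1}-2\zeta R(1-u\cdot\lambda)-R^{2/3}\ge\tfrac12\sigma\zeta^{N+1}R-o(R).$$

*3) Iteration.* Fix a large $R_0$ and a state $z_0$ with $Y\ge R_0$. Run successive rounds with $R_k=(1+c)^kR_0$ until $R_k\ge Nn$. At the start of round $k$, the elapsed time is $O(R_k)$, so $\|q\|\le CR_k$.

The total time $t$ is deterministic, and $\pi(\|q\|\ge n)\ge\pi(z_0)\,\mathbb P_{z_0}(\|q(t)\|\ge n)$. Hence

$$\mathcal E(n)\le C+C\sum_{k:\,R_k<Nn}\big[1+f(CR_k)+R_ke^{-f(cR_k)}\big].$$

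Since $f$ is nondecreasing and $R_k$ grows geometrically, this is bounded by the right side of (1). ■

**Remark 1.** *Theorems 2 and 3 also hold for the weights $\max\{f(q_i),\frac{\epsilon}{2N}f(\|q\|)\}$ of [5], provided that $\lambda\in(1-\epsilon)\Lambda$. The proof of Theorem 3 needs only that each weight lies between $f(q_i)$ and $f(\|q\|)$. In the proof of Theorem 2, take $w$ to be the actual weight vector. The term $N\delta W$ in (5) becomes $\epsilon W/2$, and (6) still holds.*

### E. Proof of Theorem 4

We refer to links $i>4$ as *outside* links. Call a slot *lost* if neither link 2 nor link 3 has a departure, or if some outside link has a departure. Let $\mathcal L_t(z)$ be the expected number of lost slots up to time $t$, starting from $z$. The constants below are uniform over all $\lambda\in\Lambda$ with $\min_{i\le4}\lambda_i\ge\lambda_0$.

A family of sets of states, indexed by $R$, is *lossy* if $\mathcal L_{CR}(z)\ge cR$ for all its states and all large $R$. Suppose that from every state of a family, with probability at least $c$ and within $CR$ slots, the chain either loses $cR$ slots or enters a lossy family. Then the first family is lossy as well, by the strong Markov property.

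For $\kappa\in(0,1)$, consider the following families. Each also requires $q_2,q_3\le R/\kappa$.

| Family | Links required to be active | Queues required to be at least $\kappa R$ |
|---|---|---|
| $\mathcal F_1(\kappa)$ | 1 and 4 | $q_1,q_4$ |
| $\mathcal F_2(\kappa)$ | 1 and 3 | $q_1,q_3$ |
| $\mathcal F_3(\kappa)$ | 1 | $q_1,q_3$ |
| $\mathcal F_4(\kappa)$ | 2 | $q_2$ |

We show in turn that each is lossy for every $\kappa$. Put $\ell=\lfloor\kappa R/4\rfloor$. Since $\ell e^{-f(\ell)}$ is bounded, (F1) shows that the listed active links stay active for $2\ell$ slots with probability at least $c$, whatever the arrivals.

*1) The family $\mathcal F_1$.* While links 1 and 4 are active, links 2 and 3 are blocked. Every such slot is lost.

*2) The family $\mathcal F_2$.* For $\ell\le t<2\ell$, let $H_t$ be the event that link 4 receives at least $\lambda_0\ell/2$ packets in the first $\ell$ slots, and that links 1 and 3 stay active through slot $t$. Then $\mathbb P(H_t)\ge c_1>0$. If $\mathcal L_{2\ell}(z)\ge c_1\ell/2$, there is nothing to prove. Otherwise,

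$$\sum_{t=\ell}^{2\ell-1}\mathbb P(H_t,\ \text{slot }t\text{ is not lost})\ge c_1\ell/2.\tag{8}$$

If slot $t$ is not lost, every active outside link has at most one packet at time $t$. Starting from the event in the $t$th term of (8), require the following changes, one per slot. Release the active outside links, then release link 3, and then activate link 4. By (F2) and $q_3\le CR$, this has conditional probability at least $c/R$.

On the resulting event, link 3 is first released in $(t,t+N]$. So an outcome belongs to at most $N$ of these events. By (8), their union has probability at least $c$. On this union, the chain enters $\mathcal F_1(\kappa')$ within $2\ell+N$ slots, for some fixed $\kappa'>0$.

*3) The family $\mathcal F_3$.* Keep link 1 active for $\ell$ slots, which blocks link 2. If link 3 is never active in these slots, all of them are lost. Otherwise the chain enters $\mathcal F_2(\kappa/2)$.

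*4) The family $\mathcal F_4$.* Repeat the argument for $\mathcal F_2$, now keeping link 2 active while links 1 and 3 each receive at least $\lambda_0\ell/2$ packets. The required changes are to release the active outside links, release link 2, and activate link 1. They lead into some $\mathcal F_3(\kappa')$.

*5) Arbitrary states.* We claim that the states with $\max(q_2,q_3)=R$ form a lossy family. By symmetry, assume that $q_2=R$. Take $\kappa=\lambda_0/4$ and consider the next $R$ slots.

If link 2 is ever active, the chain enters $\mathcal F_4(\kappa)$. If link 3 is ever active with at least $\kappa R$ packets, the chain enters the mirror image of that family.

Otherwise link 2 has no departures, and the departures of link 3 exceed its arrivals by at most $\kappa R+1$. Since $\lambda_3\le1-\lambda_0$, these arrivals number at most $(1-\lambda_0/2)R$ with probability at least $1/2$. At least $\lambda_0R/4-1$ slots are then lost. This proves the claim.

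If $\max(q_2,q_3)$ is below a fixed constant, the next slot is lost with probability at least $c$. Indeed, if link 2 or link 3 is active, we release it. If neither is active, we use the decision schedule $\{1\}$.

Thus there is $c_0>0$ such that every state $z$ has an integer $T(z)$ with

$$1\le T(z)\le C(1+\|q\|),\qquad\mathcal L_{T(z)}(z)\ge c_0T(z).\tag{9}$$

*6) Growth of the queues.* Start from empty queues, and let $q^{\max}_t=\max_{s\le t}\|q(s)\|$. Divide time into epochs, where an epoch that starts in state $z$ lasts $T(z)$ slots. Summing (9) over the epochs that start before $t$, and discarding the part of the last one that lies beyond $t$, gives

$$\mathcal L_t\ge c_0t-C(1+\mathbb Eq^{\max}_t).$$

On the other hand, links 2 and 3 have at most one departure per slot between them. Counting packets gives

$$\mathcal L_t\le\Big(1-\lambda_2-\lambda_3+\sum_{i>4}\lambda_i\Big)t+2\,\mathbb Eq^{\max}_t.$$

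With $\epsilon_0=c_0/2$, we obtain $\mathbb Eq^{\max}_t\ge ct$ for large $t$. Queues grow by at most one packet per slot, so $\sum_{s\le t}\|q(s)\|\ge(q^{\max}_t)^2/2$. Jensen's inequality now gives (2).

Finally, stability would give $\|q(s)\|/s\to0$ in probability. This ratio is at most one, so its mean would also tend to zero, contradicting (2). ■

## V. EXAMPLES

A graph is *claw-free* if no link has three mutually nonadjacent neighbors. Conflict graphs under one-hop interference have this property. A graph is *split* if its links can be partitioned into a clique and an independent set. The four-link path $P_4$ is split.

Following the duplication idea of [6], let $G^{(k)}$ be obtained by replacing each link of $G$ with a *group* of $k$ mutually nonconflicting links. Links in different groups conflict exactly when the original links do.

**Lemma 6.** *We have $D\le2$ for claw-free graphs and $D\le1$ for split graphs. Also, $D(G^{(k)})\le kD(G)$.*

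See Appendix C for the proof.

### A. Exact Exponents

**Corollary 3.** *Let $f$ be sublogarithmic.*

(i) *If $G$ is split and $\lambda$ is wasteful, then $\mathcal E(n)=ne^{-(1+o(1))f(n)}$.*

(ii) *If $G=P_4^{(k)}$ and all links have the same rate, below and sufficiently close to $1/2$, then $\mathcal E(n)=ne^{-(k+o(1))f(n)}$.*

Part (i) follows from Corollary 1 and Lemma 6. Part (ii) is proved in Appendix D. It shows that Theorem 2 is sharp, on some graph, for every positive integer value of $D$.

### B. A Sharp Load Threshold on Tori

Let $G$ be the nearest-neighbor torus $(\mathbb Z/L\mathbb Z)^m$, where $L$ is a multiple of $2(2m+1)$. Give all links the same rate $\lambda$. This rate is feasible exactly when $\lambda<1/2$.

If $\lambda<1/(2m+1)$, every weight function gives exponential tails, by Theorem 1(ii).

Now partition the links $z$ according to $\sum_jjz_j$ modulo $2m+1$. Every closed neighborhood meets each class exactly once, so each class is a maximal schedule. Their average serves every link at rate $1/(2m+1)$. Hence (W1) holds whenever $1/(2m+1)<\lambda<1/2$.

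For every sublogarithmic weight, the tail therefore changes from exponential to $\exp(-ne^{-\Theta(f(n))})$ at exactly the fraction $2/(2m+1)$ of capacity.

### C. The Grid Network of Ghaderi and Srikant

The simulations in [5] use a $4\times4$ grid of nodes under one-hop interference. The rate vector is $\rho$ times a mixture of four perfect matchings, which together cover all 24 links.

Let $A=V$ and $u_i=1/8$, so that $u\cdot\lambda=\rho$. Let $I$ consist of two disjoint links that cover both neighbors of a corner node, but not the corner itself. A schedule containing $I$ has at most seven links. So (W2) holds for all $\rho<1$ sufficiently close to one.

At such loads, Corollary 1 and Lemma 6 give

$$\pi(\|q\|\ge n)\le\exp\big(-n/(\log n)^{2+o(1)}\big)\qquad\text{for }f(q)=\log\log(e+q),$$

$$\pi(\|q\|\ge n)\ge\exp\big(-n^{1-(1+o(1))/\log\log n}\big)\qquad\text{for }f(q)=\frac{\log(1+q)}{\log(e+\log(1+q))}.$$

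The function that performs better in those simulations has the heavier tail. There is no conflict with the simulations, which measure average queues. Our statement concerns $n\to\infty$, and the explicit range of $\rho$ in (W2) is very narrow.

## VI. CONCLUSIONS

In the single-hop Bernoulli model, one four-link pattern decides whether the weight function can be chosen freely. If the conflict graph has no induced four-link path, every weight function is throughput optimal and gives exponential tails. If it has one, there is an open set of feasible rates at which $\log(1+q)$ is unstable, and at which every sublogarithmic weight loses a factor $e^{\Theta(f(n))}$ in the overflow exponent.

We have not determined the constant in this factor for general graphs, where we only place it between $1$ and $D(G)$. We also do not know, for a general graph, the exact set of rates with exponential tails.

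## APPENDIX A

*Proof of Lemma 3:* Call a state *$j$-open* if some inactive link has more than $S_{j+1}$ packets, while each of its active neighbors has at most $S_j$. A *$j$-activation* is the activation of a link with more than $S_{j+1}$ packets.

From a $j$-open state, we can release those neighbors one by one and then activate the link. By (F2), a $j$-activation occurs within $N$ slots with probability at least

$$c_j=\Big(\frac\alpha2e^{-f(S_j+N)}\Big)^N.$$

Note that $c_j$ does not depend on $S_{j+1}$.

Consider the activity period started by a $j$-activation in slots $1,\dots,T+N$. It is unfinished at time $T+N$, or it lasts at least $S_{j+1}/2$ slots, or it ends with a release at a queue length above $S_{j+1}/2$. By (F1), the expected number of such activations is at most

$$N\Big[1+(T+N)\Big(\frac2{S_{j+1}}+e^{-f(S_{j+1}/2)}\Big)\Big].$$

Each activation lies in at most $N$ windows of the form $(t,t+N]$. The expected number of $j$-open states at times $0,\dots,T-1$ is therefore at most $N/c_j$ times this quantity.

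Choose the thresholds recursively, so that $S_{j+1}\ge NS_j+K$ and

$$\frac{N^2}{c_j}\Big(\frac2{S_{j+1}}+e^{-f(S_{j+1}/2)}\Big)\le\frac\eta{4N}.$$

This also gives $Ne^{-f(S_1)}\le\eta/4$. For $T$ large, the expected number of times before $T$ at which the state is $j$-open for some $j$ is at most $3\eta T/4$.

At each time $t-1<T$, the largest queue exceeds $S_N$. The other $N-1$ queues miss at least one of the $N$ intervals $(S_j,S_{j+1}]$. Fix such a $j$, with its set $A$. If the state is not $j$-open, then $x(t-1)\cap A$ is maximal in $G[A]$. Slot $t$ is then efficient unless a link of $A$ is released, which has probability at most $Ne^{-f(S_1)}\le\eta/4$. Adding the two bounds proves the lemma. ■

## APPENDIX B

*Proof of Lemma 4:* We use two standard facts.

The first is the Markov chain tree theorem [18]. For a finite chain with one recurrent class, the stationary probability of $x$ is proportional to the sum, over spanning trees directed toward $x$, of the products of their transition probabilities. Suppose that two such chains on $\mathcal M$ have entries within a factor $\beta$ of each other. It follows that their stationary probabilities are within a factor $\beta^{2|\mathcal M|}$ of each other; see also [19].

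The second concerns a reversible chain with stationary law $\pi$, viewed as a network with conductances $\pi(y)P(y,z)$. Starting from $y$, the expected number of visits to $y$ before hitting $x^*$ equals $\pi(y)$ times the effective resistance between $y$ and $x^*$ [20, Ch. 9].

*1) Hitting times under $P_v$.* For a fixed decision schedule, the update resamples those links from their conditional law under $\pi_v(x)\propto e^{v\cdot x}$. So $P_v$ is reversible with respect to $\pi_v$.

There is a schedule $x^*$ that can be reached from every $y$ by a walk whose weight stays at least $v\cdot y-D\|v\|$. If all schedules have different weights, this follows by iterating the definition of $D$. In general, approximate $v$ by such vectors, and pass to a subsequence along which the target and the loop-free walks are constant.

By (F2), each edge of the walk from $y$ has conductance at least $\frac\alpha2\pi_v(y)e^{-D\|v\|}$. Let $\tau=\min\{t\ge0:x(t)=x^*\}$. Summing the expected numbers of visits over all $y$ gives

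$$\max_x\mathbb E_x^v\tau\le\frac{2|\mathcal M|^2}\alpha e^{D\|v\|}.\tag{10}$$

*2) Perturbed chains.* A *policy* $\omega$ assigns to each schedule $x$ a vector $\omega(x)$ with $\|\omega(x)-v\|\le\Delta$. Let $P_\omega(x,\cdot)=P_{\omega(x)}(x,\cdot)$. The entries of $P_\omega$ are within a factor $e^{N\Delta}$ of those of $P_v$. So $P_\omega$ is irreducible, and its stationary law satisfies $\pi_\omega\le\Theta\pi_v$, where $\Theta=e^{2N|\mathcal M|\Delta}$.

Put $g(x)=v^*-v\cdot x$. Since $\pi_v(x)\le e^{-g(x)}$, we have $g(x)\le\log\Theta-\log\pi_\omega(x)$. Averaging gives

$$\pi_\omega g\le\log\Theta+\log|\mathcal M|\le C\Delta.\tag{11}$$

Next, fix $x\ne x^*$, and change both chains so that $x^*$ always jumps to $x$. The stationary probability of $x^*$ becomes $1/(1+\mathbb E_x\tau)$. The same comparison gives

$$1+\mathbb E_x^\omega\tau\le\Theta\,(1+\mathbb E_x^v\tau).\tag{12}$$

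*3) The worst policy.* By compactness, some policy $\omega$ maximizes $\pi_\omega g$. Call the maximum $\bar g$, and define

$$\psi(x)=\mathbb E_x^\omega\sum_{t=1}^\tau\big(g(x(t))-\bar g\big).$$

Then $P_\omega(\psi+g)=\psi+\bar g$. Away from $x^*$, this is the first-step equation. At $x^*$, it follows by averaging against $\pi_\omega$.

Suppose that $P_{v'}(\psi+g)(x)>\psi(x)+\bar g$ for some $x$ and some admissible $v'$. Let $\omega'$ use $v'$ at $x$ and agree with $\omega$ elsewhere. Averaging against $\pi_{\omega'}$ gives $\pi_{\omega'}g>\bar g$, a contradiction. Together with (11), this proves the required inequality.

Finally, $|\psi|\le N\|v\|\max_x\mathbb E_x^\omega\tau$. By (10) and (12), the function $\psi_v=\psi-\min\psi$ satisfies the stated bound for a suitable $C_0$. ■

## APPENDIX C

*Proof of Lemma 6:* Let $w\in[0,1]^N$, and let $y$ be a strictly heavier schedule than $x$.

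Suppose that $G$ is claw-free. The components of $G[x\triangle y]$ are paths and even cycles, and switching from $x$ to $y$ on one of them increases the weight. If this component is a path, close it into an alternating cycle, using fictitious links of weight zero. This only adds constraints.

Write the cycle as $i_1,j_1,\dots,i_r,j_r$, with the $i$'s in $x$ and the $j$'s in $y$. After a cyclic shift, all the partial sums $\sum_{s\le k}(w_{j_s}-w_{i_s})$ are nonnegative. Remove $i_1$. Then, for $s=1,\dots,r$, remove $i_{s+1}$ if $s<r$, and add $j_s$. The weight never falls below $w\cdot x-2$.

Suppose that $G$ is split, with clique $J$. Remove $x\cap J$, which has at most one link. Add the missing links of $y\setminus J$, remove the links outside $y$, and finally add $y\cap J$. The weight never falls below $\min(w\cdot x,w\cdot y)-1$.

In $G^{(k)}$, first complete every partly active group. If this increases the weight, we are done. Otherwise, treat the groups as links of $G$ with weights in $[0,k]$. Follow a walk in $G$, adding or removing each group one link at a time. The weight falls by at most $kD(G)$. ■

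## APPENDIX D

*Proof of Corollary 3(ii):* Theorem 2 and Lemma 6 give the lower bound on $\mathcal E(n)$.

For the upper bound, call a group *active* if at least one of its links is active. An active group blocks all links in neighboring groups, and none of its own links is blocked. We first show that Lemma 5 holds for keeping one group, or two nonconflicting groups, active, with $e^{-kf(\ell)}$ in place of $e^{-f(\ell)}$.

Begin by activating all links of the held groups. Put $\beta=\theta e^{f(\ell)}$, where $\theta>0$ is a small constant and $\ell$ is large. Let $j<k$ be the number of inactive links in a held group, and let $r$ be the number of its links released in the next slot. By (F1) and the conditional independence of the updates, $\mathbb E\beta^r\le(1+\theta)^k$.

If $j=0$, this gives $\mathbb E\beta^{j'}\le2$. If $j\ge1$, then (F2) gives

$$\mathbb E\beta^{j'}\le\beta^j\Big[(1+\theta)^k-\frac\alpha2(1-\beta^{-1})\Big]\le\Big(1-\frac\alpha4\Big)\beta^j.$$

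Start a *trial* at each time when all held links are active. End it at the next such time, or when a held group becomes inactive, or when the holding period ends. After the first slot of a trial, the sum of $\beta^j$ over the held groups has mean at most $4$. For large $\beta$, it is a supermartingale during the rest of the trial. So a trial ends with an inactive group with probability at most $4\beta^{-k}$.

There are at most $\ell+N$ trials. The groups therefore stay active with probability at least

$$(1-4\beta^{-k})^{\ell+N}\ge\exp\big(-C\ell e^{-kf(\ell)}\big).$$

Now run the round of Case (W2) with groups in place of links, and with $I$ consisting of groups 1 and 4. Let $Y$ be the minimum of $q_i+q_j$ over $i$ in group 2 and $j$ in group 3. If $Y\ge R$, then all queues in one of these two groups are at least $R/2$, and the round can start from that group.

If the common rate is close enough to $1/2$, the computation in Case (W2) shows that every such sum $q_i+q_j$ grows by $cR$. Iterating as before gives (1) with $e^{-kf(j)}$ in place of $e^{-f(j)}$. By slow variation, $\mathcal E(n)\le Cne^{-kf(n)}$. ■
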